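\documentclass[pre,onecolumn,showkeys,a4paper]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pp}{\mathbb{P}_p}
\newcommand{\Ep}{\mathbb{E}_p}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Response of unreliably coupled spiking neurons:
exact results in the limit of long refractory period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Greenberg-Hastings automata driven by a Poisson stimulus are a standard model for the enhancement of dynamic range in sensory systems. When spikes cross each link independently with probability $0<p<1$, the response function of a lattice has been studied through simulations and closure approximations. We obtain it exactly in the limit where the number $n$ of states diverges at fixed $p$. The result holds on finite graphs, and for all homogeneous stationary states on $\Z^d$ provided that bond percolation with parameter $p$ has no infinite cluster. The limit is an equilibrium model: percolation in which a cluster $C$ has weight $1+h|C|$, where $h$ is the mean number of stimuli per neuron per refractory period. For the chain the firing rate obeys $F/F_{max}\to 1-(1+2\chi h+h^2)^{-1/2}$, with $\chi=(1+p)/(1-p)$. The response given by the pair approximation is therefore asymptotically exact. The limiting dynamic range of the chain is below $26.3$~dB for every $p<1$, in contrast with the $38$~dB reported for $p=1$. At the percolation threshold, if there is no infinite cluster there, the limiting response has a positive Stevens exponent $\alpha$ if and only if the exponent $\delta$ of ordinary percolation exists, and then $\alpha=1/\delta$.
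\end{abstract}

\keywords{Excitable media, Dynamic range, Cellular automata, Pair approximation, Percolation}

\maketitle

\section{Introduction}

Sensory systems discriminate intensities over many more decades than a single receptor cell does. Part of this ability may be collective. A stimulus received by one neuron launches an excitable wave, which amplifies weak signals, while refractoriness limits the amplification of strong ones~\cite{Copelli02}. The relevant quantity is the response function, which is the mean firing rate as a function of stimulus intensity.

Furtado and Copelli~\cite{FC} calculated this function for a chain of $n$-state Greenberg-Hastings cellular automata (GHCA)~\cite{GH}, with spike transmission probability $p$. They solved the case $p=0$ and treated $p>0$ in a pair approximation. For large $n$ they found a dynamic range of $19$~dB at $p=0$ and twice that at $p=1$. For $n=10$ they found that the range interpolates smoothly in $p$, and that the approximation underestimates the response at intermediate $p$. What happens at intermediate $p$ when $n$ is large? The question is natural, since $n$ is essentially the ratio of the refractory period to the duration of a spike.

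Here we show that the model becomes exactly solvable when $n\to\infty$ at fixed $0<p<1$. This holds on any finite graph, and on $\Z^d$ as long as bond percolation with parameter $p$ has no infinite cluster. The automaton is irreversible, and yet its limiting response is obtained by differentiating an equilibrium free energy. For the chain this gives a closed formula, which coincides with the limit of the pair approximation. It shows that in this limit unreliable coupling adds less than $7.2$~dB to the dynamic range, however rare the failures are. In higher dimensions it ties the Stevens exponent of the limiting response to ordinary percolation.

To our knowledge, earlier results on these response curves are numerical or of mean field type. They include random networks~\cite{KC}, networks with delays and heterogeneous refractory periods~\cite{Larremore}, and hypercubic lattices, where simulations with short refractory periods give the exponents of directed percolation~\cite{AC}. It is classical that a single outbreak without recovery is a percolation cluster~\cite{Grassberger}, and the crossover to directed percolation caused by slow recovery has been simulated without stimulus~\cite{Saif}. In our problem a finite fraction of the lattice is refractory, and each avalanche spreads in a medium shaped by all the previous ones. Drossel~\cite{Drossel} considered a forest-fire model with deterministic regrowth, which corresponds to $p=1$ with instantaneous propagation, and found that it synchronizes.

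Several of our tools come from other fields. The limiting dynamics resembles a loss network, whose stationary law on a finite graph has a product form for any distribution of holding times~\cite{Kelly}. Infinite loss networks can be controlled at low density~\cite{FFG}, but we need the whole stimulus range. We therefore adapt the entropy and time reversal ideas of Holley~\cite{Holley} and K\"unsch~\cite{Kunsch}. On trees, the equilibrium measure that we obtain is the arboreal gas in an external field~\cite{BCHS}.

Section~\ref{model} defines the automaton and section~\ref{exact} gives the general solution. Sections~\ref{chain} and~\ref{lattices} apply it to the chain and to hypercubic lattices, and section~\ref{conclusion} discusses what remains open. The convergence of the stationary state is proved in the Appendix.

\section{\label{model}The model}

Neurons occupy the sites of a graph $G$ of maximal degree $z$, which is either finite or $\Z^d$. Site $i$ has state $x_i(t)\in\{0,\ldots,n-1\}$, with $n\geq3$. It is {\em at rest\/} in state $0$ and {\em spikes\/} in state $1$. If $x_i(t)\geq1$, then $x_i(t+1)=x_i(t)+1 \bmod n$.

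Let $s_t(i)$ and $\xi_t(e)$ be independent Bernoulli variables attached to the sites and edges, with means $\lambda$ and $p$ respectively. A site $i$ which is at rest at time $t$ spikes at time $t+1$ if it receives a stimulus, $s_t(i)=1$, or if a neighbor $j$ spikes at time $t$ and $\xi_t(ij)=1$. Otherwise it stays at rest. On the chain this is the model of Ref.~\cite{FC} with $q=1-(1-p)^2$, the choice made in its simulations. We assume throughout that $0<p<1$ is fixed.

In a stationary state, each of the states $1,\ldots,n-1$ of site $i$ has the same probability $F_i$, the firing rate. Since $\lambda P(x_i=0)\leq F_i\leq P(x_i=0)$ and $P(x_i=0)=1-(n-1)F_i$, we have
\begin{equation}
\label{eq:apriori}
\frac{\lambda}{1+(n-1)\lambda}\leq F_i\leq F_{max}\equiv\frac1n\; .
\end{equation}
On $\Z^d$ and on tori we consider homogeneous (translation invariant) stationary states and write $F_i=F$. They include all limit points of time averages started from rest. We do not assume that they are unique. The dynamic range is
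\begin{equation}
\delta_\lambda=10\log_{10}(\lambda_{0.9}/\lambda_{0.1})\; ,
\end{equation}
where $\lambda_x$ is any stimulus at which $F=xF_{max}$.

We write $\Pp$ and $\Ep$ for bond percolation with parameter $p$. The {\em clusters of\/} a set of sites $V$ are the components formed by the open edges with both ends in $V$. The cluster containing $i$ is $\cC_i$, taken in the whole graph unless a set $V$ is specified. On $\Z^d$ our hypothesis will be
\begin{equation}
\label{eq:theta}
\theta(p)\equiv\Pp(|\cC_0|=\infty)=0\; .
\end{equation}
It holds for all $p<1$ in $d=1$, for $p\leq1/2$ in $d=2$, and for $p<p_c$ in any dimension~\cite{Grimmett}. Recent preprints establish it at $p=p_c$ in every $d\geq3$ as well~\cite{critical}.

\section{\label{exact}Coupled neurons: exact response}

For a finite set $V$ and $h\geq0$, define
\begin{equation}
\label{eq:Z}
Z_V(h)=\Ep\Big[\prod_{C}(1+h|C|)\Big]\; ,\qquad
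\Phi_i^V(h)=\frac{1}{Z_V(h)}\,
\Ep\Big[\frac{h|\cC_i|}{1+h|\cC_i|}\prod_{C}(1+h|C|)\Big]\; ,
\end{equation}
where all clusters are those of $V$.

\begin{theorem}
\label{th:main}
Fix $0<p<1$.

(a) Let $G$ be finite. If $n\to\infty$ and $n\lambda\to h\in(0,\infty)$, then $nF_i\to\Phi_i^G(h)$ for every site $i$.

(b) Let $G=\Z^d$ and $\theta(p)=0$. The limit $\psi(h)=\lim|V|^{-1}\ln Z_V(h)$ along growing cubes exists and is continuously differentiable. With $\Phi=1-\psi'$,
\begin{equation}
\label{eq:main}
\lim_{n\to\infty}\ \sup\left|\frac{F}{F_{max}}-\Phi(n\lambda)\right|=0\; ,
\end{equation}
where the supremum is over all $\lambda\in[0,1]$ and all homogeneous stationary states. Equation~(\ref{eq:main}) also holds on tori whose side diverges with $n$ at any rate.
\end{theorem}

Let us first explain where the weights come from. For a set $A$ and a finite, nonempty, connected set $C\subset A$, put
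\begin{equation}
\label{eq:w}
w_C(A)=|C|\,\Pp(C\text{ is a cluster of }A)=|C|\,\rho(C)\,(1-p)^{e(C,A\setminus C)}\; .
\end{equation}
Here $\rho(C)$ is the probability that the open edges inside $C$ connect it, and $e(\cdot,\cdot)$ counts the edges between two sets. We put $w_C(A)=0$ if $C\not\subset A$. For finite $A$ we have $\sum_Cw_C(A)=|A|$. For a family $\gamma$ of disjoint connected subsets of $V$, put
\begin{equation}
W_V(\gamma)=\Pp(\text{every member of $\gamma$ is a cluster of $V$})\prod_{C\in\gamma}|C|\; .
\end{equation}
Writing $\cup\gamma$ for the set of sites covered by $\gamma$, independence of the edges gives
\begin{equation}
\label{eq:cocycle}
W_V(\gamma\cup\{C\})=W_V(\gamma)\,w_C(V\setminus\cup\gamma)\qquad(C\notin\gamma)\; .
\end{equation}

Now measure time in units of $n$ steps, so that avalanches look instantaneous. If $A$ is the set of resting sites, the avalanche $C$ occurs at rate $hw_C(A)$, and it recovers as a whole one unit of time later. By Eq.~(\ref{eq:cocycle}), the product of the rates of several avalanches does not depend on their order. As in a loss network, this suggests that the family of refractory avalanches has law proportional to $h^{|\gamma|}W_V(\gamma)$. The Appendix turns this picture into a proof for the actual automaton. In the rest of this section we study the equilibrium law itself.

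Given finite sets $V$ and $B$, let $\mu_{V,B}$ be the probability measure on pairs $(\omega,\gamma)$ with weights proportional to $\Pp(\omega)\prod_{C\in\gamma}h|C|$. Here $\omega$ is an edge configuration on $V$, and $\gamma$ is any family of its clusters that are contained in $B$. The marginals of $\mu_{V,B}$ are proportional to
\begin{equation}
\label{eq:marginals}
h^{|\gamma|}W_V(\gamma)\qquad\text{and}\qquad\Pp(\omega)\prod_{C\subset B}(1+h|C|)\; .
\end{equation}
In particular $\Phi_i^V=\mu_{V,V}(i\in\cup\gamma)$. Because $1+a+b\leq(1+a)(1+b)$ for $a,b\geq0$, {\em the product in Eq.~(\ref{eq:marginals}) cannot increase when an edge is opened}. This allows a coupling of the disagreement percolation type~\cite{BM}.

\begin{lemma}
\label{lem:coupling}
If $i\in S\subset V\cap B$, then $|\mu_{V,B}(i\in\cup\gamma)-\Phi_i^S|\leq\Pp(\cC_i\not\subset S)$.
\end{lemma}

\begin{proof}
Under both $\mu_{V,B}$ and $\mu_{S,S}$, an edge is open with conditional probability at most $p$, given the values of any other edges. Edges absent from $V$, or from $S$, count as closed. We sample the two configurations together from independent uniform variables $\eta_e$.

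Start with $X=S^c$. While some unexamined edge touches both $V$ and $X$, take the first such edge $e$ in a fixed order. In each sample, declare $e$ open if $\eta_e$ is less than its conditional probability of being open, given the edges already examined in that sample. If $\eta_e<p$, add both ends of $e$ to $X$.

When this stops, $X$ consists of the sites joined to $S^c$ by edges with $\eta_e<p$. All edges between $X$ and $S'=S\setminus X$ are closed in both samples. The conditional law inside $S'$ is therefore $\mu_{S',S'}$ in both, and we complete them identically there. They agree on the event $\{i\in\cup\gamma\}$ unless $i\in X$, which has probability $\Pp(\cC_i\not\subset S)$.
\end{proof}

Suppose that $\theta(p)=0$. Taking $B=V$ in the lemma shows that $\Phi_i^V(h)$ converges as $V\uparrow\Z^d$. The limit $\Phi(h)$ does not depend on $i$, and for all $h$
\begin{equation}
\label{eq:uniform}
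|\Phi(h)-\Phi_i^S(h)|\leq\Pp(\cC_i\not\subset S)\; .
\end{equation}
Hence $\Phi$ is continuous, with $\Phi(0)=0$ and $h/(1+h)\leq\Phi(h)\leq1$. Moreover,
\begin{equation}
\label{eq:sigma}
\sigma_V\equiv\sum_{i\in V}\Pp(\cC_i\not\subset V)=o(|V|)
\end{equation}
along growing cubes. Differentiating Eq.~(\ref{eq:Z}) gives $\partial_h\ln Z_V=\sum_{i\in V}(1-\Phi_i^V)$, so $|V|^{-1}\partial_h\ln Z_V\to1-\Phi$ uniformly in $h$. Since $Z_V(0)=1$, the limit $\psi$ exists and $\psi'=1-\Phi$. This proves the statements of Theorem~\ref{th:main} which concern $\psi$ alone.

\section{\label{chain}Coupled neurons: the chain}

\subsection{Response function and dynamic range}

\begin{theorem}
\label{th:chain}
For $G=\Z$ and fixed $0<p<1$, Eq.~(\ref{eq:main}) holds with
\begin{equation}
\label{eq:chain}
\Phi(h)=1-\frac{1}{\sqrt{1+2\chi h+h^2}}\; ,\qquad\chi=\frac{1+p}{1-p}\; .
\end{equation}
The dynamic range satisfies
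\begin{equation}
\label{eq:range}
\lim_{n\to\infty}\delta_\lambda=10\log_{10}\frac{\sqrt{\chi^2+99}-\chi}{\sqrt{\chi^2+19/81}-\chi}\; .
\end{equation}
This limit increases strictly with $p$, from $10\log_{10}81\simeq19.08$~dB as $p\to0$ to $10\log_{10}(8019/19)\simeq26.25$~dB as $p\to1$.
\end{theorem}

\begin{proof}
The clusters of a segment of $L$ sites are consecutive intervals. Summing over their lengths gives
\[
(1-p)\sum_{L\geq1}Z_Ly^L=\sum_{j\geq1}T(y)^j\; ,\qquad
T(y)=(1-p)\sum_{k\geq1}(1+hk)p^{k-1}y^k\; .
\]
The function $T$ increases from $0$ to $\infty$ on $[0,1/p)$. The radius of convergence $e^{-\psi}$ of the first series is thus the root of $T=1$. In terms of $\zeta=e^\psi\geq1$,
\[
(1-p)\left[\frac1{\zeta-p}+\frac{h\zeta}{(\zeta-p)^2}\right]=1\; ,
\qquad\text{that is,}\qquad
\zeta+\frac p\zeta=(1-p)(\chi+h)\; .
\]
Differentiation yields $(\zeta-p/\zeta)\psi'=1-p$. Since $4p=(1-p)^2(\chi^2-1)$, we also have
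\[
(\zeta-p/\zeta)^2=(1-p)^2(\chi+h)^2-4p=(1-p)^2(1+2\chi h+h^2)\; ,
\]
which proves Eq.~(\ref{eq:chain}).

The function $\Phi$ increases strictly from $0$ to $1$. By Eq.~(\ref{eq:main}), $n\lambda_x$ therefore tends to the root of $\Phi=x$, namely
\[
h_x=\sqrt{\chi^2+a_x}-\chi\; ,\qquad a_x=(1-x)^{-2}-1\; .
\]
Here $a_{0.9}=99$ and $a_{0.1}=19/81$. Since $\partial_\chi\ln h_x=-(\chi^2+a_x)^{-1/2}$, the ratio $h_{0.9}/h_{0.1}$ increases with $\chi$. It equals $81$ at $\chi=1$ and tends to $a_{0.9}/a_{0.1}=8019/19$ as $\chi\to\infty$.
\end{proof}

For weak stimuli $\Phi\simeq\chi h$, which is the linear response found in Ref.~\cite{FC}. When $p$ is close to $1$, the curve approaches $1-(1+2\chi h)^{-1/2}$ and depends only on the product $\chi h$. A further gain in reliability then improves the sensitivity but hardly widens the range. The limiting range is $22.79$~dB at $p=0.5$ and already $25.98$~dB at $p=0.9$. The regime $F\propto\sqrt\lambda$, which doubles the range at $p=1$~\cite{FC}, is absent from Eq.~(\ref{eq:chain}). The square root appears instead in the approach to saturation.

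\subsection{Comparison with the pair approximation}

Let $P(0)$ be the probability of rest and $P(1,0)$ the probability that a given site spikes while its right neighbor rests. Put $u=P(1,0)/P(0)$. For $q=1-(1-p)^2$, the stationary pair equations [Eqs.~(17) and~(14) of Ref.~\cite{FC}] reduce to
\begin{equation}
\label{eq:pair}
1-[2+(n-3)(1-p)]u=\frac{u}{\lambda+p(1-\lambda)u}\; ,\qquad
\frac{F}{P(0)}=1-(1-\lambda)(1-pu)^2\; .
\end{equation}
Let $n\lambda\to h>0$. The first equation shows that $nu$ is bounded, and that any limit point $v\geq0$ solves $p(1-p)v^2+(1-p)(1+h)v=h$. The second equation then gives
\[
\frac1{P(0)}=1+(n-1)\frac F{P(0)}\ \longrightarrow\ 1+h+2pv=\sqrt{1+2\chi h+h^2}\; .
\]
This is Eq.~(\ref{eq:chain}). The error of the pair approximation in $F/F_{max}$ thus vanishes as $n\to\infty$, for fixed $p$ and $h$. The equilibrium law suggests why. The closure in Ref.~\cite{FC} is only ever applied across resting sites, and on a chain the weight $W_V(\gamma)$ factorizes at any site not covered by $\gamma$.

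\section{\label{lattices}Coupled neurons: hypercubic lattices}

For $d\geq2$ we have no closed form for $\psi$, but the weak stimulus behavior can still be determined. Let
\begin{equation}
M(h)=\Ep\big[1-e^{-h|\cC_0|}\big]
\end{equation}
be the magnetization of ordinary percolation. The exponent $\delta\in(0,\infty)$ is defined, when it exists, by $M(h)=h^{1/\delta+o(1)}$ as $h\to0$ at $p=p_c$.

\begin{theorem}
\label{th:exponent}
On $\Z^d$ with $\theta(p)=0$, the limiting response satisfies
\begin{equation}
\label{eq:bounds}
hM'(h)\leq\Phi(h)\leq M(h)\qquad\text{for all }h>0\; .
\end{equation}
For any $\alpha>0$, one has $\Phi(h)=h^{\alpha+o(1)}$ as $h\to0$ if and only if $M(h)=h^{\alpha+o(1)}$.
\end{theorem}

\begin{proof}
Take a finite set $V\ni0$, and let $\cC_0$ be the cluster of the origin in $V$. In Eq.~(\ref{eq:Z}) the product is a decreasing function of the edges, whereas $h|\cC_0|/(1+h|\cC_0|)$ is increasing. By the Harris inequality~\cite{Grimmett} they are negatively correlated, so
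\[
\Phi_0^V\leq\Ep\left[\frac{h|\cC_0|}{1+h|\cC_0|}\right]\leq\Ep\big[1-e^{-h|\cC_0|}\big]\; .
\]
Closing all edges that touch a set $C$ shows that $Z_V\leq(1+h)^{|C|}Z_{V\setminus C}$. Decomposing according to the value of $\cC_0$, we obtain
\[
\Phi_0^V=\sum_{C\ni0}hw_C(V)\frac{Z_{V\setminus C}}{Z_V}\geq\Ep\big[h|\cC_0|e^{-h|\cC_0|}\big]\; .
\]
Letting $V\uparrow\Z^d$ proves Eq.~(\ref{eq:bounds}).

These bounds imply $\Phi(h)\leq M(h)\leq\int_0^h\Phi(s)\,ds/s$, so an exponent $\alpha>0$ for $\Phi$ is also one for $M$. Conversely, let $M(h)=h^{\alpha+o(1)}$ and $0<\varepsilon<1$. Concavity of $M$ gives, for small $h$,
\[
hM'(h)\geq h^{\varepsilon}\big[M(h^{1-\varepsilon})-M(h)\big]=h^{\varepsilon+\alpha(1-\varepsilon)+o(1)}\; .
\]
Since $\varepsilon$ is arbitrary, Eq.~(\ref{eq:bounds}) yields $\Phi(h)=h^{\alpha+o(1)}$.
\end{proof}

For $p<p_c$ the mean cluster size is finite~\cite{Grimmett} and the response is linear, $\Phi\simeq h\,\Ep|\cC_0|$. At $p_c$ the Stevens exponent is $\alpha=1/\delta$ whenever $\delta$ exists. For $d\geq11$ it is known that $\theta(p_c)=0$ and $\delta=2$~\cite{highd}, so $\alpha=1/2$ unconditionally.

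In $d=2$ and $d=3$ the accepted values are $\delta=91/5$ and $\delta\simeq5.3$~\cite{SA}. We do not prove these values. They give $\alpha\simeq0.055$ and $\alpha\simeq0.19$, well below the directed percolation exponents $0.285$ and $0.45$ seen at the critical point of media with short refractory periods~\cite{AC}. There is no contradiction, since we take $n\to\infty$ before the weak stimulus limit.

\section{\label{conclusion}Concluding remarks}

For fixed $0<p<1$, and in the absence of an infinite percolation cluster, the response of the driven GHCA converges as $n\to\infty$ to that of an equilibrium model. The argument uses two features of the automaton. Transmission is equally likely in both directions along a link, and the refractory period is deterministic, so that neurons which fire together recover together.

We have not obtained a rate of convergence in $n$, and on infinite lattices the proof does not cover $p>p_c$. It also does not locate the crossover between the ceiling of Theorem~\ref{th:chain} and the behavior at $p=1$. The pair approximation makes a prediction for it. If $n(1-p)\to c$, Eqs.~(\ref{eq:pair}) give $n^2\lambda\to cv+(2+c)v^2$ and $nF\to2v/(1+2v)$, where $v=\lim nu$. Within that approximation,
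\[
\delta_\lambda\to10\log_{10}\frac{8019c+13122}{19c+2}\; ,
\]
which decreases from $38.17$~dB to $26.25$~dB. We do not claim that this interpolation is exact. It suggests that a chain doubles its dynamic range only when the failure probability is small compared with $1/n$.

\appendix*

\section{Convergence of the stationary state}

We complete the proof of Theorem~\ref{th:main}. We first extract from the automaton a stationary sequence of avalanches. An entropy identity then shows that, given the other refractory avalanches, the one about to recover has nearly the same law as the one about to occur. This yields a balance equation which determines the limit.

A stationary state extends to a jointly stationary process $(x(t),s_t,\xi_t)_{t\in\Z}$, whose law and expectation we denote by $P$ and $E$. Let $\cF_t$ be generated by the states up to time $t$ and by the variables $s,\xi$ before time $t$. The variables $s,\xi$ from time $t$ on are independent of $\cF_t$. Until the last paragraph we assume that $n\lambda\to h\in(0,\infty)$.

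\subsection{Dynamics}

Let $I$ be an interval of at most $n-1$ consecutive times, starting at $t_0$. Each site spikes at most once in $I$. For an edge $e$, let $t_e$ be the first time in $I$ at which one of its ends spikes, or the last time of $I$ if there is none. Put $\omega_I(e)=\xi_{t_e}(e)$.

\begin{lemma}
\label{lem:perc}
The configuration $\omega_I$ has law $\Pp$, even after conditioning on $\cF_{t_0}$ and on all stimuli. Moreover:

(i) If $t,t+1\in I$, site $i$ spikes at time $t+1$, and $s_t(i)=0$, then some neighbor $j$ with $\omega_I(ij)=1$ spikes at time $t$.

(ii) If $j$ spikes at time $t\in I$, its neighbor $i$ is at rest at time $t_0$, and $\omega_I(ij)=1$, then $i$ spikes at some time in $(t_0,t+1]$.
\end{lemma}

\begin{proof}
Condition on $\cF_{t_0}$ and on the stimuli. The event $\{t_e=t\}$ is then determined by the variables $\xi$ before time $t$. For a finite edge set $\mathcal E$, induction on $t$ shows that $\prod_{e\in\mathcal E:\,t_e\leq t}[\xi_{t_e}(e)/p]$ has mean one. Thus all edges of $\mathcal E$ are open with probability $p^{|\mathcal E|}$, which characterizes $\Pp$.

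In (i), let $j$ be a neighbor that transmits the spike. Neither site spikes earlier in $I$, so $t_{ij}=t$. In (ii), if $i$ has not spiked by time $t$, then it is still at rest and $t_{ij}=t$, so it spikes at time $t+1$.
\end{proof}

Fix a set $\Lambda$ of $N<\infty$ sites. Limits, including $o(1)$, refer to $n\to\infty$ with $\Lambda$ fixed unless stated otherwise. Put
\[
b=\lfloor\sqrt n\rfloor\; ,\qquad m=\lfloor(n-1)/b\rfloor\; ,\qquad I_k=\{kb,\ldots,(k+1)b-1\}\; ,
\]
so that $n-b\leq mb\leq n-1$. We call $I_k$ a block, write $\omega_k=\omega_{I_k}$, and let $R_k$ be the set of sites of $G$ at rest at time $kb$.

We define the {\em recorded avalanche\/} $g_k$ as follows. Suppose that exactly one pair $(y,t)\in\Lambda\times I_k$ has $s_t(y)=1$, that $t$ is not among the last $N$ times of $I_k$, and that $y\in R_k$. If the $\omega_k$-cluster of $y$ in $R_k$ is contained in $\Lambda$, let $g_k$ be this cluster. In all other cases let $g_k=\emptyset$.

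The sequence $(g_k)$ is stationary, and $g_k$ is $\cF_{(k+1)b}$-measurable. By (ii), every site of $g_k$ spikes during $I_k$, after time $kb$. It follows that
\begin{equation}
\label{eq:disjoint}
g_k\subset R_k\; ,\qquad g_k\cap R_l=\emptyset\quad\text{for }1\leq l-k\leq m\; .
\end{equation}
In particular $g_0,\ldots,g_m$ are pairwise disjoint. For nonempty connected $C\subset\Lambda$, Lemma~\ref{lem:perc} gives the exact formula
\begin{equation}
\label{eq:rate}
P(g_k=C\mid\cF_{kb})=\kappa\,w_C(R_k)\; ,\qquad\kappa=(b-N)\lambda(1-\lambda)^{bN-1}\; .
\end{equation}
Note that $m\kappa\to h$ and $P(g_k\neq\emptyset\mid\cF_{kb})\leq\kappa N$. We say that $i\in\Lambda$ is {\em missed\/} in $I_k$ if it spikes during $I_k$ and $i\notin g_k$.

\begin{lemma}
\label{lem:record}
For $i\in\Lambda$ and $K\geq1$,
\begin{align}
m\,P(i\in g_0,\ |g_0|>K)&\leq\Pp(|\cC_i|>K)\; ,\label{eq:tail}\\
m\,P(i\text{ is missed in }I_0)&\leq\Pp(\cC_i\not\subset\Lambda)+o(1)\; .\label{eq:missed}
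\end{align}
\end{lemma}

\begin{proof}
Let $J=I_0\cup\dots\cup I_{m-1}$. Since $i$ spikes at most once in $J$, each left-hand side is the probability that the corresponding event occurs in some block of $J$. For $0\leq k<m$, a site of $R_k$ has not spiked in $[0,kb]$. Hence
\begin{quote}
$(*)$ $\omega_J=\omega_k$ on every edge which has both ends in $R_k$ and an end that spikes during $I_k$.
\end{quote}
So $g_k$ is connected in $\omega_J$, which proves Eq.~(\ref{eq:tail}).

For Eq.~(\ref{eq:missed}) we discard four events, each of probability $o(1)$:
\begin{enumerate}
\item A site of $\Lambda$ spikes at time $0$. The probability is at most $N/n$.
\item Some block of $J$ contains two stimuli in $\Lambda$. The probability is at most $m(bN\lambda)^2$.
\item Some block of $J$ contains a stimulus in $\Lambda$ among its last $N$ times. The probability is at most $mN^2\lambda$.
\item Some block $I_k$ of $J$ contains both a stimulus in $\Lambda$ and a time at which a site of $\Lambda$ is in state $n-1$. The second condition is $\cF_{kb}$-measurable, so the probability is at most $m(bN\lambda)(bN/n)$.
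\end{enumerate}
Suppose that none of these occurs, that the $\omega_J$-cluster of $i$ lies in $\Lambda$, and that $i$ spikes in a block $I_k$ of $J$. It suffices to show that $i\in g_k$.

Trace the spike backwards using (i). We obtain an $\omega_J$-open path of distinct sites of $\Lambda$ which spike at consecutive times. It cannot reach time $0$, so it ends at a site $y$ excited by a stimulus. This stimulus precedes the spike of $i$ by at most $N$ steps, and therefore belongs to $I_k$. Each site of the path is at rest at some time of $I_k$ and does not recover during $I_k$, so it belongs to $R_k$. By $(*)$, $i$ lies in the $\omega_k$-cluster $C$ of $y$ in $R_k$.

If $C\not\subset\Lambda$, take a self-avoiding $\omega_k$-open path in $C$ from $y$ up to its first site outside $\Lambda$. By (ii), all its sites in $\Lambda$ spike during $I_k$. By $(*)$ the path is $\omega_J$-open, contrary to our assumption. Thus $C\subset\Lambda$ and $g_k=C\ni i$.
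\end{proof}

\subsection{Time reversal}

Let $Y=(g_1,\ldots,g_{m-1})$ and $A=\Lambda\setminus(g_1\cup\dots\cup g_{m-1})$. Both $g_0$ and $g_m$ are subsets of $A$. We compare their conditional laws
\[
P^-(\cdot)=P(g_0=\cdot\mid Y)\; ,\qquad P^+(\cdot)=P(g_m=\cdot\mid Y)
\]
with the probability distribution
\[
Q(\emptyset)=\frac1{1+\kappa|A|}\; ,\qquad Q(C)=\frac{\kappa w_C(A)}{1+\kappa|A|}\; .
\]
Sums over $C$ run over the nonempty connected subsets of $\Lambda$. Put $\Delta_C^\pm=E|P^\pm(C)-Q(C)|$.

\begin{lemma}
\label{lem:entropy}
There is a constant $c_0=c_0(p,h,z)$ such that, for both signs,
\[
\limsup_{n\to\infty}\ m\sum_C\Delta_C^\pm\leq c_0\sqrt{N\sigma_\Lambda}\; .
\]
\end{lemma}

\begin{proof}
Let $D^\pm$ be the expected relative entropy of $P^\pm$ with respect to $Q$. With $H$ the Shannon entropy,
\[
D^-=-H(g_0\mid Y)-E\ln Q(g_0)\; ,\qquad D^+=-H(g_m\mid Y)-E\ln Q(g_m)\; .
\]
Stationarity gives $H(g_0,Y)=H(Y,g_m)$, so the two conditional entropies are equal. Identify a list of sets with the family of its nonempty members, and put $w_\emptyset=1$. By Eq.~(\ref{eq:cocycle}),
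\[
w_{g_0}(A)=\frac{W_\Lambda(g_0,Y)}{W_\Lambda(Y)}\; ,\qquad
w_{g_m}(A)=\frac{W_\Lambda(Y,g_m)}{W_\Lambda(Y)}\; .
\]
The numerators have the same law, so $E\ln w_{g_0}(A)=E\ln w_{g_m}(A)$. Also $P(g_0\neq\emptyset)=P(g_m\neq\emptyset)$. We conclude that
\begin{equation}
\label{eq:DD}
D^-=D^+\; .
\end{equation}

We now bound $D^+$ using the dynamics. Put $\pi_C=\kappa w_C(R_m)$, $\pi=\sum_C\pi_C\leq\kappa N$, $U=A\setminus R_m$ and $\beta=-\ln(1-p)$. By Eq.~(\ref{eq:disjoint}), $R_m\cap\Lambda=A\setminus U$. Equation~(\ref{eq:w}) then gives
\[
\ln\frac{w_C(R_m)}{w_C(A)}\leq\beta\,e(C,U)\quad\text{if }\pi_C>0\; ,
\qquad\pi\geq\kappa\,(|A|-|U|-\sigma_\Lambda)\; .
\]
The second inequality holds because $\pi/\kappa$ is the sum, over $y\in R_m\cap\Lambda$, of the probability that the cluster of $y$ in $R_m$ lies in $\Lambda$. Since $Y$ is $\cF_{mb}$-measurable, convexity of relative entropy and Eq.~(\ref{eq:rate}) yield
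\begin{align}
D^+&\leq E\Big[\sum_C\pi_C\ln\frac{w_C(R_m)}{w_C(A)}+\ln(1+\kappa|A|)+(1-\pi)\ln(1-\pi)\Big]\nonumber\\
&\leq\beta\,E\,e(g_m,U)+\kappa\,(E|U|+\sigma_\Lambda)+\kappa^2N^2\; .\label{eq:Dbound}
\end{align}
Here we used $(1-\pi)\ln(1-\pi)\leq-\pi+\pi^2$.

A site of $U$ has spiked at some time in $[2-b,mb]$. Let $U'$ consist of the sites of $U$ missed in one of $I_1,\ldots,I_{m-1}$, and let $U''=U\setminus U'$. Sites of $U''$ have spiked in $[2-b,b-1]$ or at time $mb$, so $E|U''|\leq2bN/n=o(1)$. As $U''$ is $\cF_{mb}$-measurable,
\[
E\,e(g_m,U'')\leq z\kappa N\,E|U''|=o(1/m)\; .
\]
Equation~(\ref{eq:missed}) gives $E|U'|\leq\sigma_\Lambda+o(1)$. Finally, by stationarity and the disjointness of $g_1,\ldots,g_{m-1}$,
\begin{align*}
E\,e(g_m,U')&\leq\sum_{i\in\Lambda}\sum_{j\sim i}\sum_{k=1}^{m-1}P(i\text{ is missed in }I_0,\ j\in g_{m-k})\\
&\leq z\sum_{i\in\Lambda}P(i\text{ is missed in }I_0)\leq\frac{z\sigma_\Lambda+o(1)}m\; .
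\end{align*}
Inserting these estimates in Eq.~(\ref{eq:Dbound}) and using Eq.~(\ref{eq:DD}), we find $\limsup mD^\pm\leq(\beta z+2h)\sigma_\Lambda$.

Relative entropy is at least $\sum(\sqrt{P^\pm}-\sqrt Q)^2$. The Cauchy-Schwarz inequality therefore gives
\[
\Big(\sum_C\Delta_C^\pm\Big)^2\leq D^\pm\,E\sum_C\Big(\sqrt{P^\pm(C)}+\sqrt{Q(C)}\Big)^2\leq4\kappa ND^\pm\; .
\]
The lemma follows with $c_0=2\sqrt{h(\beta z+2h)}$.
\end{proof}

Define $\epsilon_i=m\sum_{C\ni i}E|P^+(C)-P^-(C)|$. Separating the sets with $|C|\leq K$ from the others, and using Eq.~(\ref{eq:tail}) for the latter, we obtain for every $K$
\begin{equation}
\label{eq:eps}
\limsup_{n\to\infty}\sum_{i\in\Lambda}\epsilon_i\leq2Kc_0\sqrt{N\sigma_\Lambda}+2\sum_{i\in\Lambda}\Pp(|\cC_i|>K)\; .
\end{equation}

\subsection{Stationary state}

Let $\Gamma$ be the family of nonempty sets among $g_1,\ldots,g_m$, with their order forgotten. For $i\in\Lambda$ we have $P(i\in\cup\Gamma)=mbF_i-mP(i\text{ is missed in }I_0)$. Hence
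\begin{equation}
\label{eq:cover}
|P(i\in\cup\Gamma)-nF_i|\leq\Pp(\cC_i\not\subset\Lambda)+o(1)\; .
\end{equation}

\begin{lemma}
\label{lem:balance}
Let $\varphi$ be a function of families, with values in $[0,1]$, which depends only on the members that meet a set $S\subset\Lambda$. For nonempty connected $C\subset\Lambda$,
\[
\Big|E\big[\one_{C\in\Gamma}\,\varphi(\Gamma\setminus\{C\})\big]-hE\big[w_C(\Lambda\setminus\cup\Gamma)\,\varphi(\Gamma)\big]\Big|
\leq m\Delta_C^++\sum_{i\in S}\epsilon_i+o(1)\; .
\]
\end{lemma}

\begin{proof}
The first expectation is $\sum_{k=1}^mu_k$, where $u_k=E[\one_{g_k=C}\,\varphi(\Gamma\setminus\{C\})]$. For $k<m$, let $Y_k$ be $Y$ with $g_k$ removed. Shifting time by one block in $u_{k+1}$ gives
\[
u_k-u_{k+1}=E\big[\one_{g_k=C}\{\varphi(Y_k,g_m)-\varphi(Y_k,g_0)\}\big]\; .
\]
Condition on $Y$ and subtract $\varphi(Y_k)$ from both terms in braces. Only avalanches which meet $S$ contribute, so
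\[
|u_k-u_{k+1}|\leq E\Big[\one_{g_k=C}\sum_{C'\cap S\neq\emptyset}|P^+(C')-P^-(C')|\Big]\; .
\]
The events $\{g_k=C\}$ are disjoint. Hence $\sum_{k<m}|u_k-u_{k+1}|\leq m^{-1}\sum_{i\in S}\epsilon_i$, and $|\sum_ku_k-mu_m|\leq\sum_{i\in S}\epsilon_i$.

Next, $mu_m=mE[P^+(C)\varphi(Y)]$ differs from $mE[Q(C)\varphi(Y)]$ by at most $m\Delta_C^+$. To finish, note that $mQ(C)=hw_C(A)+o(1)$ uniformly, and that $\Gamma$ differs from $Y$ with probability at most $\kappa N=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Take $\Lambda=G$. Then $\sigma_\Lambda=0$, so by Lemma~\ref{lem:entropy} the error in Lemma~\ref{lem:balance} tends to zero. Any limit point $\nu$ of the law of $\Gamma$ thus satisfies $\nu(\gamma\cup\{C\})=hw_C(G\setminus\cup\gamma)\,\nu(\gamma)$ for $C\notin\gamma$. By Eq.~(\ref{eq:cocycle}), $\nu(\gamma)$ is proportional to $h^{|\gamma|}W_G(\gamma)$. Equations~(\ref{eq:marginals}) and~(\ref{eq:cover}) give $nF_i\to\Phi_i^G(h)$.
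\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Consider homogeneous stationary states along a sequence with $n\to\infty$, $n\lambda\to h\in(0,\infty)$ and $nF\to f$. We show that $f=\Phi(h)$. At fixed $\Lambda$ and $K$, the estimates above are the same on $\Z^d$ and on all large enough tori, so the argument covers both cases.

For each cube $\Lambda$, the family $\Gamma$ takes finitely many values. Pass to a subsequence along which its law converges for every cube. Translate the limiting family by $-v$, where $v$ is uniform in $\Lambda$ and independent of it. We describe a family by listing, for each site, the member that contains it, if any. By Eq.~(\ref{eq:tail}), this member has more than $K$ sites with probability at most $\Pp(|\cC_0|>K)$. Since $\theta(p)=0$, the translated laws are tight. Along some sequence of growing cubes they converge to the law of a family $\Gamma_\infty$ of disjoint finite connected subsets of $\Z^d$.

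This family obeys the same tail bound. By Eqs.~(\ref{eq:sigma}) and~(\ref{eq:cover}),
\begin{equation}
\label{eq:f}
P(0\in\cup\Gamma_\infty)=f\; .
\end{equation}
Fix $C$ and $\varphi$ as in Lemma~\ref{lem:balance}, with $S$ finite and containing $C$ and its neighbors. Apply the lemma to their translates by $v$ and average over $v\in\Lambda$. The fraction of $v$ with $S+v\not\subset\Lambda$ vanishes as $\Lambda$ grows, and each such term is bounded by $1+h|C|$. By Lemma~\ref{lem:entropy} and Eq.~(\ref{eq:eps}), the other terms contribute, after $n\to\infty$, at most
\[
(1+2K|S|)\,c_0\sqrt{\sigma_\Lambda/N}+2|S|\,\Pp(|\cC_0|>K)\; .
\]
Letting $\Lambda$ grow and then $K\to\infty$, we obtain
\begin{equation}
\label{eq:GNZ}
E\big[\one_{C\in\Gamma_\infty}\,\varphi(\Gamma_\infty\setminus\{C\})\big]
=hE\big[w_C(\Z^d\setminus\cup\Gamma_\infty)\,\varphi(\Gamma_\infty)\big]\; .
\end{equation}
This is a discrete form of the Georgii-Nguyen-Zessin equation for Gibbs states~\cite{NZ}.

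Now take cubes $S\subset B$ centered at the origin. Let $\Gamma_B$ consist of the members of $\Gamma_\infty$ contained in $B$. Let $\mathcal V$ be the set of sites, in $B$ or adjacent to it, which are not covered by the other members. Choosing for $\varphi$ the indicator of $\{\Gamma_B=\gamma,\ \mathcal V=V\}$ in Eq.~(\ref{eq:GNZ}), we get, for $C\subset B$ with $C\notin\gamma$,
\[
P(\Gamma_B=\gamma\cup\{C\},\ \mathcal V=V)=hw_C(V\setminus\cup\gamma)\,P(\Gamma_B=\gamma,\ \mathcal V=V)\; .
\]
By Eqs.~(\ref{eq:cocycle}) and~(\ref{eq:marginals}), the law of $\Gamma_B$ given $\mathcal V=V$ is that of $\gamma$ under $\mu_{V,B}$.

Let $K$ be the distance from $S$ to the complement of $B$. With probability at least $1-|S|\,\Pp(|\cC_0|>K)$, every member meeting $S$ is contained in $B$, which means that $S\subset\mathcal V$. On this event Lemma~\ref{lem:coupling} applies. Together with Eq.~(\ref{eq:f}), it gives
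\[
|f-\Phi_0^S(h)|\leq\Pp(\cC_0\not\subset S)+|S|\,\Pp(|\cC_0|>K)\; .
\]
Letting first $B$ and then $S$ increase to $\Z^d$ proves that $f=\Phi(h)$.

It remains to consider the ends of the stimulus range. If $n\lambda\to\infty$, then $nF\to1$ by Eq.~(\ref{eq:apriori}), and $\Phi(n\lambda)\to1$ as well. If $n\lambda\to0$, apply Lemma~\ref{lem:perc}(i) to $I=\{0,\ldots,n-2\}$. A spike of the origin during $I$ requires that its $\omega_I$-cluster leave $\Lambda$, or that $\Lambda$ contain a spike at time $0$ or a stimulus during $I$. Thus
\[
(n-1)F\leq\Pp(\cC_0\not\subset\Lambda)+N/n+Nn\lambda
\]
for every cube $\Lambda\ni0$, and $nF\to0=\Phi(0)$. Any sequence of stimuli and stationary states has a subsequence along which $nF$ converges and $n\lambda$ converges in $[0,\infty]$. Since $\Phi$ is continuous, Eq.~(\ref{eq:main}) follows.
\end{proof}

\end{document}
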